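# Lower bounds for an exact penalty function method on linear programming problems

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Ma's exact penalty function replaces any number of constraints by one added variable $\varepsilon$, which allows a violation of order $\varepsilon^\delta$ at the price $\sigma\varepsilon^\beta$. We show how hard this function can be to minimize even for a linear program. We take it in lower semicontinuous form, under Ma's conditions on the exponents and with $\delta>\beta$. For any fixed $\sigma$, we construct linear programs with $n$ variables and $m\geqslant 2n+2$ inequalities for which the penalty function is globally exact, yet has at least $\lfloor (m-3)/(2n-1)\rfloor^n$ infeasible local minimizers with distinct values. For fixed $n$, the order $m^n$ is optimal if the constraints are not shifted, and optimal up to a factor $m$ otherwise. For linear programs whose objective is nonnegative on the domain of the penalty function, we compute the minimum of the penalty function with relative error $\eta$ in time $\eta^{-1/2}$ times a polynomial. The exponent $1/2$ cannot be lowered unless the strong exponential time hypothesis fails. Deciding whether the penalty function of a linear program is exact for the given $\sigma$ is coNP-hard.

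**MSC2010:** 90C26, 90C30, 90C60

## INTRODUCTION

This paper concerns exact penalization of the linear program

$$\begin{cases}\min & f(x)=c^Tx+c_0\\ \text{s.t.} & g(x)=Ax-b\leqslant 0,\end{cases}\tag{P}$$

where $x\in\mathbb R^n$ and $A$ has $m$ rows. We write $f^*$ for its optimal value, $\|\cdot\|$ for the Euclidean norm and $u^+$ for the componentwise positive part of $u$.

Two familiar penalty functions for (P) are

$$f(x)+\sigma\sum_{i=1}^m (g_i(x)^+)^q,\tag{1}$$

$$f(x)+\sigma\|g(x)^+\|^q,\tag{2}$$

with $0<q\leqslant1$. Both are nonsmooth. Huyer and Neumaier [1] obtained an exact penalty function which is smooth wherever it is finite and an added variable $\varepsilon$ is positive. Dolgopolik [2] showed, by minimizing over $\varepsilon$, that their function is exact if and only if the standard nonsmooth one is.

Ma [3] proposed the variant

$$f(x)-\varepsilon^\alpha\ln\Big(1-\frac{\Delta(x,\varepsilon)}{\varepsilon^{2\delta}}\Big)+\sigma\varepsilon^\beta,\qquad \Delta(x,\varepsilon)=\|(g(x)-\varepsilon^\gamma w)^+\|^2,\tag{3}$$

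whose stated advantage is that a single variable serves all the constraints. The local exactness theorem in [3] assumes $\delta\geqslant\beta$, and the experiments use $\delta>\beta$. The algorithm in [3] hands (3) to an unconstrained solver for increasing values of $\sigma$, but the difficulty of this subproblem is not analysed.

For $\delta>\beta$ and small violations, (3) behaves like (2) with $q=\beta/\delta<1$. Minimizing separable sums such as (1) over a polyhedron is strongly NP-hard for $q<1$ [4]. In contrast, (2) and (3) contain only one concave term, so one might expect them to be much simpler.

The closest earlier work concerns problems over polytopes with one nonconvex direction. Pardalos and Vavasis [5] proved that quadratic programming with one negative eigenvalue is NP-hard, and Matsui [6] proved the same for a product of two linear functions. Vavasis [7] gave an approximation algorithm whose cost is proportional to $\eta^{-k/2}$ for $k$ negative eigenvalues. These hardness results do not determine the exponent of $\eta$. As for local minima, a concave function on a polytope with $m$ facets has only $O(m^{\lfloor n/2\rfloor})$ local minimum values, because each is taken at a vertex. Planar shadows of polytopes can have this many vertices [8].

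We prove the following for (3) with $\delta>\beta$, under the assumptions of the next section.

- The number of local minimum values can be of order $m^n$, even when the penalty function is globally exact (Theorem 1). This is the largest possible order if $w=0$, and the order never exceeds $m^{n+1}$ (Theorem 2). The function (1) is concave on each face of an arrangement of $m$ hyperplanes, so it has $O(m^n)$ local minimum values. Thus passing from $m$ concave terms to one does not reduce the worst-case order.
- If $f$ is nonnegative on the domain of (3), the minimum can be approximated at a cost proportional to $\eta^{-1/2}$, up to polynomial factors (Theorem 3). This exponent is optimal under the strong exponential time hypothesis, and testing exactness is coNP-hard (Theorem 4).

## THE PENALTY FUNCTION FOR A LINEAR PROGRAMMING PROBLEM

Throughout, we fix positive rationals $\sigma,\bar\varepsilon$, a number $\vartheta\in\{1,1/\sqrt2\}$, and positive integers satisfying

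$$\beta<\delta<\gamma,\qquad \delta\leqslant\alpha\leqslant2\delta.\tag{4}$$

Put $q=\beta/\delta$. Constants may depend on these fixed parameters. Condition (4) covers all exponents that satisfy the assumptions of Proposition 1 and Theorem 3 in [3], except those with $\delta=\beta$. It also covers the experimental choice $(\alpha,\beta,\gamma,\delta)=(5,1.9,4,3)$ after $\varepsilon$ is replaced by $\varepsilon^{10}$.

For a shift $w\in[0,1]^m$, the penalty function on $\mathbb R^n\times[0,\bar\varepsilon]$ is

$$f_\sigma(x,\varepsilon)=\begin{cases}f(x)&\text{Case 1},\\ f(x)-\varepsilon^\alpha\ln(1-\varepsilon^{-2\delta}\Delta(x,\varepsilon))+\sigma\varepsilon^\beta&\text{Case 2},\\+\infty&\text{otherwise}.\end{cases}\tag{5}$$

Case 1 means $\varepsilon=0$ and $g(x)\leqslant0$. Case 2 means $\varepsilon>0$, $\Delta<\varepsilon^{2\delta}$ and $\Delta\leqslant\vartheta^2\varepsilon^{2\delta}$.

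The choice $\vartheta=1$ gives the domain used in the proof of Theorem 3 in [3]. The choice $\vartheta=1/\sqrt2$ gives the domain in formula (6) of [3], with the boundary values of $\Delta$ included. In both cases $f_\sigma$ is lower semicontinuous and $f_\sigma\geqslant f+\sigma\varepsilon^\beta$.

We write $f_\sigma^*=\inf f_\sigma$. We call $f_\sigma$ *exact* if (P) has a solution and the global minimizers of $f_\sigma$ are precisely the points $(x^*,0)$ with $x^*$ solving (P).

We first locate the nonconvexity of (5).

**Proposition 1** *Put $s=\varepsilon^\gamma$. For $s>0$,*

$$f_\sigma(x,\varepsilon)=f(x)+\Psi(x,s)+\sigma s^{\beta/\gamma},$$

*where $\Psi$ is a jointly convex function with values in $[0,+\infty]$.*

*Proof:* The function $r=\|(g(x)-sw)^+\|$ is convex and $s^{\delta/\gamma}$ is concave, so Case 2 describes a convex set. On this set,

$$\Psi(x,s)=\sum_{j\geqslant1}\frac1j\,\frac{r^{2j}}{(s^{e_j})^{2j-1}},\qquad e_j=\frac{2j\delta-\alpha}{(2j-1)\gamma}\in[0,1].$$

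The function $r^{2j}/y^{2j-1}$ is convex, nondecreasing in $r\geqslant0$ and nonincreasing in $y>0$. Since $s^{e_j}$ is concave, every term is convex. □

**Remark 1** If $w=0$ and $\delta=\beta$, the same proof with $s=\varepsilon^\delta$ makes the whole penalty function convex. Hence the assumption $\delta>\beta$ cannot simply be dropped from Theorem 1.

The next lemma compares (5) with (2). It is a quantitative form of the elimination of $\varepsilon$ used in [2].

**Lemma 1** *Given $m$ and a rational $\zeta\in(0,1)$, one can compute in polynomial time positive rationals $\mu,\nu,T$, with $T\geqslant1$ and $4\nu<\sigma\bar\varepsilon^\beta$, that have the following property. Let $g=\mu\hat g$ and $t=\|\hat g(x)^+\|$. Then, for every $w\in[0,1]^m$:*

*(i) if $f_\sigma(x,\varepsilon)$ is finite, then $t\leqslant T$ and $f_\sigma(x,\varepsilon)\geqslant f(x)+(1-\zeta)\nu\min(t,2)^q$;*

*(ii) if $t\leqslant2$, then $f_\sigma(x,\varepsilon)\leqslant f(x)+(1+\zeta)\nu t^q$ for some $\varepsilon$.*

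*Proof:* Put

$$\kappa=1+\zeta/8,\qquad \mu=(c_1\zeta^2/m)^\delta,\qquad \nu_0=\sigma(\mu/\vartheta)^q.$$

Since $\gamma-\delta\geqslant1$ and $\alpha-\beta\geqslant1$, a sufficiently small rational constant $c_1>0$ ensures that $5\nu_0<\sigma\bar\varepsilon^\beta$ and that $\vartheta\varepsilon^\delta\leqslant3\mu$ implies

$$\varepsilon\leqslant\bar\varepsilon,\qquad m\varepsilon^\gamma\leqslant(\kappa-1)\vartheta\varepsilon^\delta,\qquad \varepsilon^\alpha\ln(9/\zeta)\leqslant(\kappa-1)\sigma\varepsilon^\beta.\tag{6}$$

Take a rational $\nu\in[\nu_0/\kappa,\kappa\nu_0]$ and $T=1+(\bar\varepsilon^\delta+m\bar\varepsilon^\gamma)/\mu$. We have

$$\mu t-m\varepsilon^\gamma\leqslant\sqrt{\Delta(x,\varepsilon)}\leqslant\mu t.$$

For (i), finiteness gives $\mu t\leqslant\vartheta\varepsilon^\delta+m\varepsilon^\gamma$, so $t\leqslant T$. By (6), either $\vartheta\varepsilon^\delta>3\mu$ or $\mu t\leqslant\kappa\vartheta\varepsilon^\delta$. In both cases $\sigma\varepsilon^\beta\geqslant\kappa^{-2}\nu\min(t,2)^q$, and $\kappa^{-2}\geqslant1-\zeta$.

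For (ii), take $\varepsilon=0$ if $t=0$. Otherwise define $\varepsilon$ by $\vartheta\varepsilon^\delta=\kappa\mu t$. Then Case 2 applies, and $1-\varepsilon^{-2\delta}\Delta\geqslant1-1/\kappa\geqslant\zeta/9$. By (6),

$$f_\sigma(x,\varepsilon)-f(x)\leqslant\kappa\sigma\varepsilon^\beta\leqslant\kappa^3\nu t^q\leqslant(1+\zeta)\nu t^q.\qquad\square$$

## THE NUMBER OF LOCAL MINIMIZERS

**Definition 1** A *trap* of a continuous function $E$ on $\mathbb R^n$ is a nonempty compact set $B$ with $\min_BE<\min_{\partial B}E$. Its *value* is $\min_BE$.

A trap remains a trap under a small uniform perturbation of $E$ on $B$, and its value changes little. Traps are also preserved by invertible affine changes of variables.

We add variables one at a time on separated scales, as is done for deformed products [8] and for long lasso paths [9]. Here the inductive step uses $2K$ constraints to turn one cubic inflection into $K$ copies of itself.

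**Lemma 2** *For all integers $n,K\geqslant1$ there are $(2n-1)K$ affine functions $h_i$ on $\mathbb R^n$ such that, with $H=\sum_i(h_i^+)^2$:*

*(a) $E(y)=H(y)-y_1^3$ has $K^n$ traps with distinct values;*

*(b) all $h_i$ decrease strictly along some direction $d$ with $d_1=-1$;*

*(c) the set $\{y: h_i(y)\leqslant0\ \forall i,\ |y_1|\leqslant R\}$ is bounded for every $R$.*

*Proof:* Telescoping $3z^2+\frac14=(z+\frac12)^3-(z-\frac12)^3$ gives

$$3\sum_{j=0}^{k-1}\big(s-j-\tfrac12\big)^2-s^3=-(s-k)^3-\frac k4.\tag{7}$$

For $n=1$, take $h_0=\sqrt3\,(y-\frac12+\frac1{32})$ and $h_j=\sqrt3\,(y-j-\frac12)$ for $1\leqslant j<K$. For $1\leqslant k\leqslant K$ and $|z|\leqslant\frac12$, identity (7) yields

$$E(k+z)=C-\frac k{16}+\frac3{16}z-z^3,$$

with $C$ independent of $k$. At $z=-\frac12,-\frac14,0$, the function $\frac3{16}z-z^3$ equals $\frac1{32},-\frac1{32},0$. Hence the intervals $[k-\frac12,k]$ are traps with distinct values. Properties (b) and (c) are clear.

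Now suppose that $h_i,H,E,d$ are given on $\mathbb R^n$. Add a new first variable $s$, put $\theta=1/(5K)$, and let $\rho\in(0,1)$. The new affine functions are the $\rho^{3/2}h_i(y)$ together with the $2K$ functions

$$\sqrt{3/2}\,\Big(s-j-\tfrac12\pm\theta(s-\rho y_1-2j-1)\Big),\qquad 0\leqslant j<K.\tag{8}$$

They all decrease strictly along $(-1,d)$, which gives (b). If the two functions with $j=0$ are nonpositive, then $\theta|s-\rho y_1-1|\leqslant\frac12-s$. This bounds $y_1$ when $s$ is bounded, and (c) follows by induction.

Let $E_\rho(s,y)$ be the sum of the squared positive parts of the new functions, minus $s^3$. Fix $1\leqslant k\leqslant K$. We have $\theta|k-2j-1|<\frac12$ for all $j$. Therefore, when $(s,\rho y_1)$ is near $(k,0)$, both functions in (8) are positive for $j<k$ and negative for $j\geqslant k$. By (7) and the identity

$$\sum_{j=0}^{k-1}(v-2j-1)^2=k(v-k)^2+\frac{k^3-k}3,$$

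we have in this region

$$E_\rho(s,y)=C_k+3\theta^2k(s-k-\rho y_1)^2-(s-k)^3+\rho^3H(y),$$

where $C_k=-k/4+\theta^2(k^3-k)$. These constants are distinct, because $C_{k+1}-C_k\leqslant-\frac14+\frac3{25}<0$ for $k<K$.

Substitute $s=k+\rho y_1+\rho^{3/2}z$. As $\rho\to0$,

$$\rho^{-3}(E_\rho-C_k)=3\theta^2kz^2+H(y)-(y_1+\rho^{1/2}z)^3\longrightarrow3\theta^2kz^2+E(y),$$

uniformly for $(z,y)$ in compact sets. If $B$ is a trap of $E$ with value $v_B$, then $[-1,1]\times B$ is a trap of the limit with the same value. Thus, for small $\rho$, each pair $(k,B)$ gives a trap of $E_\rho$ with value $C_k+\rho^3(v_B+o(1))$. These $K^{n+1}$ values are distinct. □

We now obtain the term $-y_1^3$ from the penalty function itself.

**Theorem 1** *Suppose (4) holds, $n\geqslant1$ and $m\geqslant2n+2$. There is a problem (P) with $n$ variables, $m$ constraints, a strictly feasible point and a nonempty compact solution set such that, for every $w\in[0,1]^m$:*

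*(i) $f_\sigma$ is exact;*

*(ii) $f_\sigma$ has at least $\lfloor(m-3)/(2n-1)\rfloor^n$ local minimizers $(x,\varepsilon)$ with distinct finite values, all with $x$ infeasible and $0<\varepsilon<\bar\varepsilon$.*

*Proof:* Apply Lemma 2 with $K=\lfloor(m-3)/(2n-1)\rfloor$. Put

$$p=2/q>2,\qquad p_2=\tfrac12\sqrt{p(p-2)},\qquad p_3=\tfrac16p(p-1)(p-2),$$

and define

$$u_1(s)=(1+ps/2)\cos\omega-p_2s\sin\omega,\qquad u_2(s)=(1+ps/2)\sin\omega+p_2s\cos\omega.$$

Then

$$u_1^2+u_2^2=1+ps+\tfrac12p(p-1)s^2=(1+s)^p-p_3s^3+O(s^4).\tag{9}$$

Write $u_1(s)=a(s+r)$. As $\omega\to0$ we have $a\to1/q$ and $r\to q$. Fix $\omega>0$ so small that $a>1$, $0<r<1$ and $u_2(-r)<0$. Both $u_1$ and $u_2$ are then increasing and positive at $0$.

Let $s=\rho x_1$ and $s_0=(1-r)/2$, where $\rho>0$ is small. Let $\hat g$ have the components

$$u_1(s),\qquad u_2(s),\qquad M(s-s_0),\qquad (p_3\rho^3)^{1/2}h_i(x),$$

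padded with constants $-1$ to length $m$. The number $M>0$ will be chosen last. Put $t=\|\hat g(x)^+\|$.

For $x$ in a fixed compact set and small $\rho$, we have $u_1,u_2>0$ and $s<s_0$. There $t$ does not depend on $M$, and (9) gives $t^2=(1+s)^p+p_3\rho^3E(x)+O(\rho^4)$. Taking $p$th roots,

$$t^q-s=1+\frac{p_3}{p}\rho^3E(x)+O(\rho^4).$$

Fix $\rho$ so small that $t^q-s$ has $K^n$ traps with distinct values, on which $0<t<2$ and $s<s_0$. By Lemma 2(b), we may also require $h_i(rd/\rho)<0$ for all $i$.

Next choose a rational $\zeta>0$ with $(1-\zeta)\min(a,2)^q>1$. Take it so small that $4\zeta$ is less than every difference between two trap values, and less than the gap between the value of each trap and the minimum on its boundary. Take $\mu,\nu,T$ from Lemma 1, and set

$$M=T/s_0,\qquad g=\mu\hat g,\qquad f(x)=-\nu s.$$

Every feasible point has $s\leqslant-r$, and the feasible point $rd/\rho$ has $s=-r$. Hence $f^*=\nu r$. The solution set is compact by Lemma 2(c), and points further along $d$ are strictly feasible.

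To prove (i), let $f_\sigma(x,\varepsilon)$ be finite. Lemma 1(i) gives $M(s-s_0)\leqslant T$, so $s+r\leqslant1$. If $s+r>0$, then $t\geqslant a(s+r)$, and

$$f_\sigma(x,\varepsilon)-f(x)\geqslant(1-\zeta)\nu\min(a,2)^q(s+r)^q>\nu(s+r).$$

Thus $f_\sigma(x,\varepsilon)>f^*$. If $s+r\leqslant0$, then $f_\sigma(x,\varepsilon)\geqslant f(x)+\sigma\varepsilon^\beta\geqslant f^*$. Equality holds throughout exactly when $\varepsilon=0$ and $x$ solves (P).

To prove (ii), let $B$ be one of the traps. By Lemma 1,

$$\Big|\nu^{-1}\inf_\varepsilon f_\sigma(x,\varepsilon)-(t^q-s)\Big|\leqslant2\zeta\qquad(x\in B).$$

The lower semicontinuous function $f_\sigma$ attains its minimum over $B\times[0,\bar\varepsilon]$ at some $(x,\varepsilon)$. By the choice of $\zeta$, the point $x$ is interior to $B$, and different traps give different values. Hence $(x,\varepsilon)$ is a local minimizer. Since $t>0$, the point $x$ is infeasible and $\varepsilon>0$. Finally, Lemma 1(ii) gives $\sigma\varepsilon^\beta\leqslant4\nu$, so $\varepsilon<\bar\varepsilon$. □

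**Remark 2** For $\vartheta=1$, these local minimizers are stationary points in the region where $f_\sigma$ is continuously differentiable. For $\vartheta=1/\sqrt2$, they may lie on the boundary of the domain. In Theorem 1 the parameter $\sigma$ is fixed before the problem is chosen, so there is no conflict with the finite termination theorem of [3], where $\sigma\to\infty$ for a fixed problem.

The next theorem shows how little Theorem 1 can be improved.

**Theorem 2** *There is a constant $C$, independent of $n$, $m$ and the data, such that the local minimizers of $f_\sigma$ with $\varepsilon>0$ have at most*

$$C\sum_{j=0}^{n'}\binom mj$$

*distinct finite values. Here $n'=n$ if $w=0$, and $n'=n+1$ otherwise.*

*Proof:* For $\varepsilon>0$ write $f_\sigma=f+\Theta(\Delta,\varepsilon)$. The function $\Theta$ is nondecreasing in $\Delta$, and strictly increasing where it is finite. Let $(x^0,\varepsilon_0)$ be a local minimizer with finite value and $\varepsilon_0>0$. Put

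$$J=\{i:g_i(x^0)\geqslant\varepsilon_0^\gamma w_i\},\qquad \Delta_J(x,s)=\sum_{i\in J}(g_i(x)-sw_i)^2.$$

Near $(x^0,\varepsilon_0)$ we have $\Delta(x,\varepsilon)\leqslant\Delta_J(x,\varepsilon^\gamma)$, with equality at that point. So the point is also a local minimizer of $f+\Theta(\Delta_J,\varepsilon)$. In particular, $x^0$ minimizes the convex function $\Delta_J(\cdot,\varepsilon_0^\gamma)$ on the set $\{f=f(x^0)\}$.

The least squares value

$$Q_J(y,s)=\min\{\Delta_J(x,s):f(x)=y\}$$

is a polynomial of degree at most two. It is attained at a point that depends affinely on $(y,s)$, and this affine map can be chosen to send $(f(x^0),\varepsilon_0^\gamma)$ to $x^0$. Hence $f_\sigma(x^0,\varepsilon_0)$ is a local minimum value of

$$(y,\varepsilon)\longmapsto y+\Theta(Q_J(y,\varepsilon^\gamma),\varepsilon).\tag{10}$$

If $f$ is constant, we omit the variable $y$.

The set of finite local minimum values of (10) is countable, since each is the minimum over a ball with rational centre and radius. As the six coefficients of $Q_J$ vary, these sets form a family definable from polynomials and the exponential function. That structure is o-minimal [10], so every member of the family is a union of at most $C$ points and intervals, with one $C$ for the whole family [11]. Being countable, each member has at most $C$ points.

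It remains to count the sets $J$. They are the sets of nonnegative entries of $m$ affine functions of $n'$ variables. Choose one witness point for each $J$, and add the same small positive constant to all the functions. The witnesses then lie in distinct open cells of an arrangement of at most $m$ hyperplanes in $\mathbb R^{n'}$. There are at most $\sum_{j\leqslant n'}\binom mj$ such cells. □

## ALGORITHM

We turn to global minimization. Call an input *admissible* if $A,b,c,c_0$ and $w\in[0,1]^m$ are rational, (P) is feasible, and $f(x)\geqslant0$ whenever $f_\sigma(x,\varepsilon)$ is finite for some $\varepsilon$. The last condition makes relative error meaningful.

Given also a rational $\eta\in(0,1)$, an *$\eta$-approximation* is a rational $V$ with

$$f_\sigma^*\leqslant V\leqslant(1+\eta)f_\sigma^*.$$

Let $L$ be the binary length of the input, including $\eta$. The following algorithm combines Proposition 1 with the subdivision idea of Vavasis [7].

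**Algorithm 1**

**Step 1** Compute a solution $x^*$ of (P) and an optimal multiplier $\lambda\geqslant0$, both of polynomial length.

**Step 2** Find the least integer $i\geqslant1$ for which $\varepsilon_1=2^{-i}\bar\varepsilon$ satisfies $\|\lambda\|_1(\varepsilon_1^\delta+\varepsilon_1^\gamma)\leqslant\sigma\varepsilon_1^\beta$. Divide $[\varepsilon_1^\gamma,\bar\varepsilon^\gamma]$ into $\gamma i$ intervals with endpoint ratio $2$. Divide each of these into $\lceil\eta^{-1/2}\rceil$ equal parts.

**Step 3** For each part $I$, let $l_I$ be the tangent to $s^{\beta/\gamma}$ at the left endpoint of $I$. Compute an upper bound $V_I$, with error at most $\eta\sigma\varepsilon_1^\beta/2$, for the value of the convex program

$$\inf\{f(x)+\Psi(x,s)+\sigma l_I(s):x\in\mathbb R^n,\ s\in I\}.\tag{11}$$

**Step 4** Return the least of $f^*$ and the numbers $V_I$.

**Theorem 3** *Suppose (4) holds. On admissible inputs, Algorithm 1 returns an $\eta$-approximation in time $\eta^{-1/2}L^{O(1)}$.*

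*Proof:* Where $f_\sigma$ is finite, every component of $g(x)$ is at most $\varepsilon^\delta+\varepsilon^\gamma$. Duality gives $f(x)\geqslant f^*-\|\lambda\|_1(\varepsilon^\delta+\varepsilon^\gamma)$. Hence $f_\sigma(x,\varepsilon)\geqslant f^*$ for $\varepsilon\leqslant\varepsilon_1$.

The endpoint ratio of each part $I$ is at most $1+\sqrt\eta$, so Taylor's formula gives

$$s^{\beta/\gamma}\leqslant l_I(s)\leqslant(1+\eta/8)s^{\beta/\gamma}\qquad(s\in I).$$

Since $f$ and $\Psi$ are nonnegative on the domain, the objective in (11) lies between $f_\sigma$ and $(1+\eta/8)f_\sigma$. Also $f_\sigma\geqslant\sigma\varepsilon_1^\beta$ for $s\in I$. The output is therefore an $\eta$-approximation.

Since $i=L^{O(1)}$, there are $\eta^{-1/2}L^{O(1)}$ parts. We check that each program (11) takes polynomial time. For a point $(x,s)$ of finite value, the linear program

$$\min\{f(x'):g(x')\leqslant sw+(g(x)-sw)^+\}$$

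is feasible and dual feasible, and its right-hand side is bounded by a constant. By Cramer's rule it has a solution of norm at most $R=2^{L^{O(1)}}$, where we take $R\geqslant\|x^*\|+1$. Passing to this solution increases neither $f$ nor $\Delta$.

Replacing $x$ by $(1-\xi)x+\xi x^*$ then multiplies $\sqrt\Delta$ by at most $1-\xi$, and increases the objective by at most $\xi f^*$. Choose $\xi\in(0,\frac12]$ of polynomial length with $\xi f^*\leqslant\eta\sigma\varepsilon_1^\beta/4$. We may thus restrict (11) to the convex body

$$\|x\|\leqslant R,\qquad s\in I,\qquad \|(g(x)-sw)^+\|\leqslant(1-\xi)\vartheta s^{\delta/\gamma}.$$

This body contains a ball of radius $2^{-L^{O(1)}}$ about $(x^*,s_I)$, where $s_I$ is the midpoint of $I$. On the body, the objective and its gradient are bounded by $2^{L^{O(1)}}$. Values, gradients and separating hyperplanes can be computed in time polynomial in $L$ and the number of digits required. The ellipsoid method [12] therefore reaches the remaining accuracy $\eta\sigma\varepsilon_1^\beta/4$ in time $L^{O(1)}$. □

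## A MATCHING LOWER BOUND

The strong exponential time hypothesis (SETH) [13] states that for every $\theta<1$ there is a $k$ such that $k$-SAT with $N$ variables cannot be decided in time $O(2^{\theta N})$.

Like the reductions in [5, 6], ours hides many products inside one square. To obtain the exponent $1/2$, we must encode $2^N$ assignments with a gap of about $4^{-N}$, and reproduce the curve $t^q$ to that accuracy. We use Yarotsky's sawtooth expansion of the square [14], whose linear inequalities appear in [15]. Ben-Tal and Nemirovski [16] gave earlier polyhedral approximations of logarithmic size.

**Definition 2** A *chain* of length $k$ and height $y>0$ is a vector $(e_0,\dots,e_k)\in[0,y]^{k+1}$ such that

$$u_j:=2e_{j-1}-e_j\geqslant0,\qquad v_j:=2y-2e_{j-1}-e_j\geqslant0\qquad(1\leqslant j\leqslant k).$$

Its *input* is $e_0$ and its *output* is $S=e_0-\sum_{j=1}^k4^{-j}e_j$. All these conditions are linear in $(e,y)$.

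**Lemma 3** *Every chain satisfies*

$$yS=e_0^2+\sum_{j=1}^k4^{-j}u_jv_j+4^{-k}e_k(y-e_k).\tag{12}$$

*In particular, $e_0^2/y\leqslant S\leqslant e_0$. Every $e_0\in[0,y]$ is the input of a chain with $S\leqslant e_0^2/y+4^{-k}y$.*

*Proof:* We have $u_jv_j=4e_{j-1}(y-e_{j-1})-e_j(y-e_j)-ye_j$. Multiplying by $4^{-j}$ and summing gives (12). For the last claim, take $e_j=2\min(e_{j-1},y-e_{j-1})$, so that $u_jv_j=0$. □

Let $\Phi$ be a formula in conjunctive normal form with variables numbered $1,\dots,N-1$. We may assume that each clause is nonempty and contains each variable at most once. Put

$$G=\frac{q(1-q)}{32\,N^2\,4^N}.$$

**Lemma 4** *One can construct in polynomial time a rational system of inequalities defining a nonempty polytope $\Pi$, and rational affine functions $\ell,\tau$, such that $\ell\geqslant-\frac32$ and $\frac12\leqslant\tau\leqslant1$ on $\Pi$, and:*

*(i) if $\Phi$ is unsatisfiable, then $\ell+\tau^q\geqslant G$ on $\Pi$;*

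*(ii) if $\Phi$ is satisfiable, then $\ell+\tau^q\leqslant-G$ somewhere on $\Pi$.*

*Proof:* We first encode the formula. Take a chain of length $N$ and height $1$, with $e_N=\frac12$ and output $S$. Associate $U_j=2^{N-j}u_j$ with variable $j$, and $V_j=2^{N-j}v_j$ with its negation. For each clause, require that the quantities associated with its literals sum to at least $1$. These conditions hold when all $e_j=\frac12$, so they are consistent.

Put $z_1=s=e_0/2$ and $z_2=(S-4^{-N-1})/4$. Then $0<s\leqslant\frac12$ and $z_2\leqslant s$. By (12),

$$z_2=s^2+4^{-N-1}\sum_{j=1}^NU_jV_j.\tag{13}$$

Suppose that $\sum_jU_jV_j<N^{-2}$, and set variable $j$ true exactly when $U_j\geqslant1/N$. Every clause contains a literal whose quantity is at least $1/N$. That literal is true, because $U_j$ and $V_j$ cannot both be at least $1/N$. Hence, if $\Phi$ is unsatisfiable,

$$z_2\geqslant s^2+4^{-N-1}N^{-2}.\tag{14}$$

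Conversely, take a satisfying assignment and give a dummy variable $N$ any value. Starting from $e_N=\frac12$, put $e_{j-1}=1-e_j/2$ if variable $j$ is true, and $e_{j-1}=e_j/2$ otherwise. By induction, $\min(e_j,1-e_j)\geqslant2^{j-N-1}$. The quantity of the false literal is $0$, and that of the true literal is $2^{N-j}(2-2e_j)\geqslant1$. Thus the clause conditions hold, and $z_2=s^2$.

We next generate higher powers of $s$. Let $D=O(N)$ be the least integer with $2^{-D}\leqslant G$. For $j=3,\dots,D$, let $z_j$ be the output of a new chain of length $D$ with input $z_{\lceil j/2\rceil}$. Its height is $1$ for even $j$ and $s$ for odd $j$. All the conditions stated so far define $\Pi$.

By Lemma 3 and induction, $s^j\leqslant z_j\leqslant s$, and each new chain can be completed. So $\Pi$ is nonempty, and it is clearly bounded.

Suppose $z_2=s^2$, and choose the new chains as in the last claim of Lemma 3. The function $e\mapsto e^2/y$ is $2$-Lipschitz on $[0,y]$. With $i=\lceil j/2\rceil$, we get $z_j-s^j\leqslant2(z_i-s^i)+4^{-D}$. By induction,

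$$z_j-s^j\leqslant(j-2)4^{-D}\leqslant G\qquad(2\leqslant j\leqslant D).\tag{15}$$

Finally, the binomial series gives $(1-s)^q=1-\sum_{j\geqslant1}a_js^j$. The $a_j$ are positive rationals with sum $1$, and $a_2=q(1-q)/2$. Define

$$\tau=1-s,\qquad \ell=-1-2G+\sum_{j=1}^Da_jz_j.$$

The stated bounds on $\ell$ and $\tau$ hold, and

$$\ell+\tau^q=-2G+\sum_{j=2}^Da_j(z_j-s^j)-\sum_{j>D}a_js^j.$$

The last sum lies in $[0,G]$. If $\Phi$ is unsatisfiable, the first sum is at least $4G$ by (14), which proves (i). If $\Phi$ is satisfiable, the first sum can be made at most $G$ by (15), which proves (ii). □

**Theorem 4** *Suppose (4) holds. Then the following statements hold for admissible inputs, whichever polynomial-time rule is used to choose $w\in[0,1]^m$.*

*(i) Deciding whether $f_\sigma$ is exact is coNP-hard, and computing an $\eta$-approximation is NP-hard.*

*(ii) Under SETH, there is no $\theta<1/2$ for which an $\eta$-approximation can be computed in time $\eta^{-\theta}L^{O(1)}$.*

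*Proof:* Take $\Pi=\{\xi:B\xi\leqslant b'\}$ from Lemma 4, and put

$$\hat\Pi=\{(\xi,y):B\xi\leqslant yb',\ 0\leqslant y\leqslant1\}=\{y(\xi,1):\xi\in\Pi,\ 0\leqslant y\leqslant1\}.$$

The two sets agree because $\Pi$ is nonempty and bounded. Write $x=(\xi,y)$, and write the inequalities defining $\hat\Pi$ as $h(x)\leqslant0$. Extend $\ell$ and $\tau$ from the hyperplane $y=1$ to linear functions of $x$.

By Hoffman's error bound [17] and Cramer's rule, we can compute an integer $\Lambda$ of polynomial length with the following property. For every $x$ there is $x'\in\hat\Pi$ such that

$$|\ell(x)-\ell(x')|+|\tau(x)-\tau(x')|\leqslant\Lambda\|h(x)^+\|.$$

Let $m$ be one more than the number of components of $h$. Apply Lemma 1 with $\zeta=G/4$, and define

$$f=\nu(3+\ell),\qquad g=\mu\hat g,\qquad \hat g=\Big(\tau,\ \frac{\Lambda T}{\zeta}\,h\Big).$$

This linear program is constructed in polynomial time. Since $\tau\geqslant y/2$ on $\hat\Pi$, its only feasible point is $0$, and $f^*=3\nu$.

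Let $f_\sigma(x,\varepsilon)$ be finite, and put $t=\|\hat g(x)^+\|$ and $\bar t=\min(t,1)$. Since $t\leqslant T$ and $T\geqslant1$,

$$|\ell(x)-\ell(x')|+|\tau(x)-\tau(x')|\leqslant\zeta t/T\leqslant\zeta\bar t.\tag{16}$$

In particular $\ell(x)\geqslant-2$, so the input is admissible. We distinguish two cases.

*The formula is unsatisfiable.* On $\Pi$, Lemma 4 and $\tau\leqslant1$ give $\ell\geqslant-(1-G)\tau^q$. This inequality extends to $\hat\Pi$, because $y\leqslant y^q$ on $[0,1]$. From $\tau(x)\leqslant t$, $\tau(x')\leqslant1$ and (16), we get $\tau(x')\leqslant(1+\zeta)\bar t$. Lemma 1(i) now yields

$$\frac{f_\sigma(x,\varepsilon)-f^*}{\nu}\geqslant\big[-(1-G)(1+\zeta)-\zeta+(1-\zeta)\big]\bar t^{\,q}\geqslant(G-3\zeta)\bar t^{\,q}.$$

This is positive unless $t=0$. If $t=0$, then $x=0$ and $f_\sigma(x,\varepsilon)=f^*+\sigma\varepsilon^\beta$. Hence $f_\sigma$ is exact and $f_\sigma^*=3\nu$.

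*The formula is satisfiable.* Take $x=(\xi,1)$ with $\xi$ from Lemma 4(ii). Then $t=\tau\leqslant1$, and Lemma 1(ii) gives

$$f_\sigma^*\leqslant\nu(3-G+\zeta)=3\nu(1-G/4).$$

Hence $f_\sigma$ is not exact.

With $\eta=G/4$, an $\eta$-approximation is less than $3\nu$ exactly when $\Phi$ is satisfiable. This proves (i).

Since $1/\eta=O(N^24^N)$, an algorithm as in (ii), with $\theta>0$ without loss of generality, would decide satisfiability in time $2^{2\theta N}$ times a polynomial in the length of $\Phi$. For $\theta<1/2$ this contradicts SETH. □

**Remark 3** The first part of Lemma 4 also applies to quadratic programming. Fix $k$, and distribute the variables of $\Phi$ among $k$ chains of length $N'=\lceil N/k\rceil+1$, each ending in a dummy variable. Impose the clause conditions, and minimize the sum of $S-e_0^2$ over the chains. This objective has $k$ negative eigenvalues and takes values in $[0,k]$ on the feasible set. By (12), its minimum is $k4^{-N'-1}$ if $\Phi$ is satisfiable, and is larger by at least $4^{-N'}N^{-2}$ otherwise. Thus, under SETH, the exponent $k/2$ of $1/\eta$ in Vavasis's algorithm [7] cannot be lowered while the remaining factor stays polynomial.

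## REFERENCES

1. Huyer W, Neumaier A (2003) A new exact penalty function. *SIAM J Optim* **13**, 1141–58.
2. Dolgopolik MV (2016) Smooth exact penalty functions II: a reduction to standard exact penalty functions. *Optim Lett* **10**, 1541–60.
3. Ma C (2018) A new exact penalty function method for nonlinear programming problems. *ScienceAsia* **44**, 268–76.
4. Liu YF, Ma S, Dai YH, Zhang S (2016) A smoothing SQP framework for a class of composite $L_q$ minimization over polyhedron. *Math Program* **158**, 467–500.
5. Pardalos PM, Vavasis SA (1991) Quadratic programming with one negative eigenvalue is NP-hard. *J Global Optim* **1**, 15–22.
6. Matsui T (1996) NP-hardness of linear multiplicative programming and related problems. *J Global Optim* **9**, 113–9.
7. Vavasis SA (1992) Approximation algorithms for indefinite quadratic programming. *Math Program* **57**, 279–311.
8. Amenta N, Ziegler GM (1999) Deformed products and maximal shadows of polytopes. *Contemp Math* **223**, 57–90.
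9. Mairal J, Yu B (2012) Complexity analysis of the lasso regularization path. In: *Proceedings of the 29th International Conference on Machine Learning*.
10. Wilkie AJ (1996) Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J Amer Math Soc* **9**, 1051–94.
11. van den Dries L (1998) *Tame Topology and O-minimal Structures*. Cambridge University Press.
12. Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer.
13. Impagliazzo R, Paturi R (2001) On the complexity of $k$-SAT. *J Comput Syst Sci* **62**, 367–75.
14. Yarotsky D (2017) Error bounds for approximations with deep ReLU networks. *Neural Netw* **94**, 103–14.
15. Beach B, Hildebrand R, Huchette J (2022) Compact mixed-integer programming formulations in quadratic optimization. *J Global Optim* **84**, 869–912.
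16. Ben-Tal A, Nemirovski A (2001) On polyhedral approximations of the second-order cone. *Math Oper Res* **26**, 193–205.
17. Hoffman AJ (1952) On approximate solutions of systems of linear inequalities. *J Res Natl Bur Stand* **49**, 263–5.
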